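# Optimal ensemble forecasts for all time in a reproducing kernel Hilbert space family

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble forecast with constant weights replaces an evolving probability law by a fixed linear combination of $N$ trajectories. For a chaotic system, almost every such ensemble loses any advantage over Monte Carlo sampling, whatever the weights. We prove that this loss can be avoided. Consider any mixing hyperbolic attractor in dimension $d$ and any smooth initial density, assumed positive if the dynamics preserves volume. There are $N$ exact trajectories and constant nonnegative weights whose error in the Sobolev reproducing kernel Hilbert space (RKHS) of order $s$ is $O(N^{-s/d})$, uniformly over all times. This order is the best possible even at a single time. With signed weights, one ensemble serves all smooth initial densities, which gives a superposition principle without a time horizon. For volume-preserving systems the result survives time-dependent perturbations, and the weights can be taken equal when $s<d$. Mixing alone is not enough: for a smooth mixing system of zero entropy, no ensemble beats the Monte Carlo order.

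## 1. Introduction

Weather and ocean forecasts are issued as ensembles. A model is run from $N$ initial states, and statistics of the future state are estimated by weighted averages of the runs [2]. It is attractive to fix the weights at the initial time, because a stored ensemble can then be reused without running the model again.

Dufée, Hug, Mémin and Tissot [1] proposed a framework for this superposition principle. They transport a reproducing kernel by the dynamics, obtain a family of isometric RKHS, and deduce that kernel regression weights are constant in time. The isometry gives no time-uniform error bound for a fixed observable, whose norm in the transported spaces grows exponentially when the system is chaotic. This leaves the basic question open. How accurate can $N$ exact trajectories with constant weights be, and for how long?

At a single time the answer is classical. For observables with $s$ derivatives in dimension $d$, the optimal error has order $N^{-s/d}$ [3, 4]. Transporting an optimal rule gives the bound $e^{Ct}N^{-s/d}$, which is useless after a time of order $\log N$. Independent sampling gives the root-mean-square error $N^{-1/2}$ at every time.

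Several methods do better in other settings. Recombination keeps a high order by changing the weights as time advances [5], and it also yields positive kernel quadratures for a fixed measure [6]. Periodic orbit expansions compute stationary averages [7]. Linear automorphisms of the torus preserve rational lattices, which integrate the invariant measure optimally at all times, but this relies on linearity. Lax's approximation of volume-preserving maps by permutations [8], combined with shadowing, gives the order $N^{-1/d}$. We know of no earlier bound that improves on Monte Carlo for all time, with fixed members and weights, for general nonlinear hyperbolic dynamics.

In this study we show that, for uniformly hyperbolic chaos, forecasting for all time costs only a constant factor more than integrating at one time. We also construct one ensemble that represents the Koopman operator at all lead times with the same optimal order. This is the superposition formula of [1], valid after averaging against a smooth initial density. Lower bounds show that the averaging is necessary, that randomly drawn members fail, and that hyperbolicity cannot be replaced by mixing.

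The main difficulty is the volume-preserving case. The error of an ensemble solves the Perron–Frobenius equation, and we construct a smoothing operator that maps solutions to solutions. The smooth part of the error can then be cancelled, at all times at once, by a smaller ensemble, and the correction is iterated. The construction borrows the frequency cones of [9, 10], the idea of shadowing for linear operators [11], and Lax's use of the marriage theorem.

Sections 2 and 3 recall the facts we need on kernels and dynamics. Section 4 states and proves the main results. Section 5 gives the lower bounds and their consequences for ensemble methods. Two auxiliary proofs are in the appendices.

## 2. Reproducing kernel Hilbert spaces

Let $\Omega$ be a closed connected Riemannian manifold of dimension $d\ge2$, with normalized volume $m$. Let $(\lambda_j,e_j)_{j\ge1}$ be the eigenpairs of $-\Delta$, with $e_j$ real and orthonormal. We fix $s>d/2$. The Sobolev space $\mathcal H=H^s(\Omega)$ is the RKHS of the kernel
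$$k(x,y)=\sum_j(1+\lambda_j)^{-s}e_j(x)e_j(y).$$
It embeds in $C^\alpha$ for some $\alpha\in(0,1)$. For a measure or distribution $u$ we write
$$\|u\|_{-s}=\sup\{|u(f)|:\|f\|_{\mathcal H}\le1\}.$$
The letters $c,C$ denote positive constants that may change from line to line. They never depend on the time or on the ensemble size.

The following lemma refines the adaptive partition of Birman and Solomyak [3]. It is proved in Appendix A.

**Lemma 1 (Moment matching).** *Let $\pi$ be a probability measure on $\Omega$ and let $0<\delta<1$. There is a space $V$ of bounded Borel functions, with $\dim V\le C\delta^{-d}$, such that every positive measure $Q$ agreeing with $\pi$ on $V$ satisfies $\|Q-\pi\|_{-s}\le C\delta^s$.*

*Suppose in addition that $\pi(\Omega\setminus E)\le\theta$ for a Borel set $E$ whose $\sqrt\delta$-neighbourhood has volume at most $\theta$. Then $\dim V\le C(\theta+\delta)^c\delta^{-d}$.*

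### Dyadic decomposition

Take a smooth even function $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $S_j=\psi(2^{-j}\sqrt{-\Delta})$ for $j\ge0$, $S_j=0$ for $j<0$, and $D_j=S_j-S_{j-1}$. We use the standard estimates [4, 12, 13]
$$|\nabla_y^aS_j(x,y)|\le C_{a,b}\,2^{j(d+a)}\bigl(1+2^j\operatorname{dist}(x,y)\bigr)^{-b}\qquad(a,b\in\mathbb N),\tag{1}$$
$$\|\nabla\Delta^{-1}D_ju\|_\infty\le C2^{-j}\|D_ju\|_\infty\quad(j\ge1),\qquad \|u\|_{-s}^2\le C\sum_{j\ge0}2^{-2js}\|S_ju\|_2^2.\tag{2}$$
For $a>0$, the norm $|u|_a=\sup_{j\ge0}2^{-ja}\|S_ju\|_\infty$ defines the Besov space $B^{-a}_{\infty,\infty}$. Smooth diffeomorphisms and pseudodifferential operators $B$ of order zero act boundedly on it. The operators $BD_j$ are bounded on $L^\infty$ uniformly in $j$.

## 3. Chaotic dynamical systems on a RKHS family

Let $\Phi$ be a $C^\infty$ diffeomorphism of $\Omega$. Let $\Lambda$ be a topologically mixing, uniformly hyperbolic attractor that is not a single point. The Anosov case $\Lambda=\Omega$ is allowed. We denote the basin by $\mathcal B$ and the Sinai–Ruelle–Bowen (SRB) measure by $\nu$, and we fix a compact set $K\subset\mathcal B$.

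An initial probability density $\rho$ supported in $K$ has the forecast $\mu_t=\Phi^t_*(\rho\,m)$, where the push-forward $\Phi_*$ is the Perron–Frobenius operator.

**Definition 1 (Forecast error).** An ensemble consists of initial states $x_1,\dots,x_N$ and real weights $\beta_1,\dots,\beta_N$. Its error at time $t$ is
$$\mathcal E_t=\Bigl\|\sum_{i=1}^N\beta_i\,\delta_{\Phi^tx_i}-\mu_t\Bigr\|_{-s}.$$

The RKHS family of [1] has the kernels $k_t(x,y)=k(\Phi^{-t}x,\Phi^{-t}y)$. The number $\mathcal E_t$ is the worst-case error of the initial cubature rule in the RKHS of $k_{-t}$. Bounding $\sup_t\mathcal E_t$ thus means finding one rule that is accurate in all these spaces simultaneously.

We use three classical properties.

**(P1) Shadowing** [14]. If $y_0\in K$ and $\operatorname{dist}(\Phi y_t,y_{t+1})\le\tau$ for all $t\ge0$, some trajectory stays within $C\tau$ of $(y_t)$. When $\Lambda=\Omega$, this holds also for $t\in\mathbb Z$, and uniformly for all sequences of maps in a $C^1$-neighbourhood of $\Phi$.

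**(P2) Dichotomy** [15, 16, 17]. Put $J=\log|\det D\Phi|$. Either $\nu(J)<0$, or $\Lambda=\Omega$ and $\Phi$ preserves a smooth volume. We call these cases *dissipative* and *conservative*. In the conservative case we choose the metric so that $m=\nu$, which only changes the Sobolev norms to equivalent ones.

**(P3) Statistics** [15, 9, 18]. For $m$-almost every point of $\mathcal B$, the trajectory equidistributes towards $\nu$. There is $\gamma<1$ such that, for $0=t_0\le t_1\le t_2\le t_3$ and $1\le l\le3$,
$$\Bigl|\mu_0\Bigl(\prod_{i=1}^3f_i\circ\Phi^{t_i}\Bigr)-\mu_0\Bigl(\prod_{i<l}f_i\circ\Phi^{t_i}\Bigr)\,\nu\Bigl(\prod_{i\ge l}f_i\circ\Phi^{t_i}\Bigr)\Bigr|\le C\gamma^{t_l-t_{l-1}}\|\rho\|_{C^1}\prod_{i=1}^3\|f_i\|_{C^1}.\tag{3}$$
In the dissipative case there is also $q>0$ such that
$$\int_K\exp\Bigl(q\sum_{j=a}^{a+n-1}J\circ\Phi^j\Bigr)dm\le Ce^{-cn}\qquad(a,n\ge0).\tag{4}$$

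Both estimates follow from the spectral gap of $\Phi_*$ on a Banach space of distributions on which smooth functions act boundedly. For (3), one replaces a power of $\Phi_*$ by its limit and passes to $C^1$ functions by mollification. For (4), the perturbed operator $\Phi_*e^{qJ}$ has spectral radius $1+q\nu(J)+O(q^2)$.

## 4. Optimal ensembles in the RKHS family

**Theorem 1 (Optimal ensembles for all time).** *Let $\rho$ be a $C^1$ probability density supported in $K$. In the conservative case, assume $\rho>0$. For every $N$ there is an ensemble of $N$ members, with $\beta_i\ge0$ and $\sum_i\beta_i=1$, such that*
$$\sup_{t\ge0}\mathcal E_t\le CN^{-s/d}.$$
*The constant depends on $\rho$ only through $K$, $\|\rho\|_{C^1}$ and, in the conservative case, $\min\rho$.*

The members are exact trajectories, and they are never resampled or reweighted. The next theorem makes them independent of the initial density.

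**Theorem 2 (Superposition principle).** *Let $s'>2s+d+1$. For every $N$ there are states $x_1,\dots,x_N$ and smooth functions $b_1,\dots,b_N$ such that*
$$\sup_{t\ge0}\Bigl|\int\Bigl[f(\Phi^tx)-\sum_{i=1}^Nb_i(x)f(\Phi^tx_i)\Bigr]\rho(x)\,dm(x)\Bigr|\le CN^{-s/d}\,\|f\|_{\mathcal H}\,\|\rho\|_{H^{s'}}$$
*for all $f\in\mathcal H$ and all $\rho\in H^{s'}$ supported in $K$.*

A new density is therefore forecast at every lead time from the stored trajectories and the weights $\beta_i=\int b_i\rho\,dm$.

In the conservative case we prove more than Theorem 1. For a sequence of maps $(F_t)_{t\in\mathbb Z}$, trajectories obey $X_{t+1}=F_t(X_t)$, forecasts obey $\mu_{t+1}=(F_t)_*\mu_t$, and $\mathcal E_t$ is defined accordingly.

**Theorem 3 (Time-dependent dynamics and equal weights).** *Let $\Phi$ be conservative. There is a $C^\infty$-neighbourhood $\mathcal U$ of $\Phi$, depending on $s$, with the following property. Let $F_t\in\mathcal U$ be any sequence of $m$-preserving diffeomorphisms, and let $\rho$ be a measurable probability density with $0<\kappa\le\rho\le1/\kappa$. For every $N$ there is an ensemble with positive weights of sum one such that*
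$$\sup_{t\in\mathbb Z}\mathcal E_t\le C_\kappa N^{-s/d}.$$
*If $s<d$, all weights can be taken equal to $1/N$. If $s>d$, equal weights achieve the bound $C_\kappa/N$.*

### 4.1. Proof for conservative dynamics

We prove Theorem 3, which contains the conservative case of Theorem 1.

For a sequence $u=(u_t)_{t\in\mathbb Z}$ of distributions, put $(Pu)_{t+1}=(F_t)_*u_t$. We call $u$ a *solution* if $Pu=u$. The forecast, the volume and the empirical measure of any set of trajectories are solutions. Spatial operators act on each $u_t$ separately, and densities are identified with measures.

For $a>0$, let $\mathcal X_a$ be the Banach space of sequences of real distributions of zero mean with $|u|_a:=\sup_t|u_t|_a<\infty$. The operators $P^{\pm1}$ are bounded on it. We fix $\sigma=\max(s,d)+1$.

#### 4.1.1. Projection onto solutions

**Proposition 1 (Shadowing for the Perron–Frobenius operator).** *If $\mathcal U$ is small enough, there is a linear projection $\Pi$ of $\mathcal X_\sigma$ onto its subspace of solutions that is bounded both on $\mathcal X_\sigma$ and on $\mathcal X_{1/2}$. The bounds do not depend on the sequence $(F_t)$.*

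*Proof.* It is enough to find bounded operators with $A_1+A_2+A_3=I$, and integers $n_1,n_2,n_3$, such that
$$T=\sum_{i=1}^3P^{n_i}A_i$$
has norm at most $1/2$ on both spaces. Indeed, $I-P^n$ is $I-P$ times a polynomial in $P^{\pm1}$, for every $n\in\mathbb Z$. Hence $I-T=(I-P)G$ with $G$ bounded. Then $G(I-T)^{-1}$ is a right inverse of $I-P$, and
$$\Pi=I-G(I-T)^{-1}(I-P)$$
has the required properties.

*Step 1: high frequencies.* Push-forward acts on covectors by $(x,\xi)\mapsto(\Phi x,D\Phi(x)^{-T}\xi)$. By hyperbolicity, $T^*\Omega=E_+\oplus E_-$, and covectors outside $E_\mp$ grow exponentially as $t\to\pm\infty$. The growth is uniform on closed cones that avoid $E_\mp$. Choose a microlocal partition of unity $I=B_++B_-$ by operators of order zero, such that the microsupport of $B_\pm$ avoids $E_\mp$.

Let $L$ be a large power of two. Choose $n$ so that $\Phi^{\pm n}$ lengthens every covector in the microsupport of $B_\pm$ by a factor greater than $16L$. This persists for $n$-fold compositions when $\mathcal U$ is small. Since the maps preserve $m$, the operator $P$ preserves supremum norms. Therefore
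$$\|S_iP^{\pm n}B_\pm D_j\|_{\infty\to\infty}\le C,\tag{5}$$
with $C$ independent of $n$.

If $2^i\le L2^j$ and $j\ge1$, the operator $P^{\pm n}B_\pm D_j$ produces frequencies above $8L2^j$, while $S_i$ retains those below $2L2^j$. Nonstationary phase [12] then improves (5) to
$$\|S_iP^{\pm n}B_\pm D_j\|_{\infty\to\infty}\le C_n2^{-(\sigma+1)j}.\tag{6}$$
The constant $C_n$ involves finitely many derivatives of the maps, so it is uniform on a small $\mathcal U$.

Write $D_ju=D_jS_{j+1}u$ and sum over $j>j_0$. Use (5) when $2^j<2^i/L$ and (6) otherwise. For $a\in\{1/2,\sigma\}$ this gives
$$|P^{\pm n}B_\pm(I-S_{j_0})u|_a\le\bigl(CL^{-a}+C_n2^{-j_0}\bigr)|u|_a.$$
Choose $L$, then $n$, then $j_0$, so that the factor is at most $1/12$. Set $A_{1,2}=B_\pm(I-S_{j_0})$ and $n_{1,2}=\pm n$.

*Step 2: low frequencies.* The operator $A_3=S_{j_0}$ has finite rank in space. Let $g$ be smooth with zero mean. The numbers $\|S_i\Phi^t_*g\|_\infty$ are bounded uniformly in $i$ and $t$. For each $i$ they tend to zero as $t\to\infty$, by mixing. Thus $|\Phi^t_*g|_a\to0$. Choosing $n_3$ large and then shrinking $\mathcal U$ makes the norm of $P^{n_3}A_3$ at most $1/12$ on both spaces.

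Finally, take the real part of the output of each $A_i$ and subtract its mean. This preserves $\sum_iA_i=I$ on $\mathcal X_a$ and at most doubles the three norms. Hence $\|T\|\le1/2$. $\square$

#### 4.1.2. From approximate solutions to trajectories

**Definition 2 (Residual).** Let $0<\eta\le1$. A sequence $v$ of real distributions of zero mean is an *$(\eta,M)$-residual* if, for all $t$ and all $j\ge0$, with $z=2^j\eta$,
$$\|S_jv_t\|_\infty\le M\max(z,z^d),\qquad\|S_jv_t\|_2\le M\max(z,z^{d/2}).$$

**Lemma 2 (Matching).** *Let $n\ge1$ and $\eta=n^{-1/d}$. Let $g_t$ be probability densities such that*
$$\kappa\le g_t\le1/\kappa,\qquad g_{t+1}-(F_t)_*g_t=\operatorname{div}Y_t,\qquad\|Y_t\|_\infty\le\eta/\kappa.$$
*Then there are $n$ trajectories whose empirical probability measure $Q$ makes $g-Q$ an $(\eta,C_\kappa)$-residual.*

*Proof.* Constants in this proof may depend on $\kappa$.

We first split $g_t$ into $n$ positive measures of mass $1/n$, each with support of diameter at most $C\eta$. Take the Voronoi cells of a maximal $C_1\eta$-separated set, and join two cells when their centres are within $3C_1\eta$. The resulting graph is connected and has bounded degree. A walk around a spanning tree visits every cell a bounded number of times.

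Share the mass of each cell equally among its visits. For $C_1$ large, each visit receives mass at least $1/n$. Lay these masses end to end and cut them into $n$ equal parts. Each part involves at most two consecutive visits, as required.

We next match the parts at consecutive times. Write $g=(F_t)_*g_t$, $g'=g_{t+1}$ and $h=\eta/\kappa^2$. For a nonempty closed set $E$, put
$$Z=\{0<\operatorname{dist}(\cdot,E)<h\},\qquad\chi=(1-\operatorname{dist}(\cdot,E)/h)_+.$$
Integration by parts gives
$$\int_Eg-\int_{E\cup Z}g'=\int\chi(g-g')-\int_Z\bigl[\chi g+(1-\chi)g'\bigr]\le\Bigl(\frac{\|Y_t\|_\infty}{h}-\kappa\Bigr)m(Z)\le0.$$
Apply this to the image under $F_t$ of the supports of any $l$ parts at time $t$. At least $l$ parts at time $t+1$ have supports within distance $h$ of that image. Hall's marriage theorem provides a bijection between the parts at the two times.

Choosing a point in each support, we obtain $n$ pseudo-trajectories with jumps at most $C\eta$. By (P1) they are shadowed by true trajectories. Thus, for every $t$, there is a coupling of $g_t$ and $Q_t$ that moves points by at most $C\eta$.

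For $2^j\eta\le1$, this coupling and the gradient bound in (1) give $\|S_j(g_t-Q_t)\|_\infty\le C2^j\eta$. For $2^j\eta>1$, note that every ball of radius $\eta$ has $Q_t$-mass at most $C\eta^d$. By (1),
$$\|S_jQ_t\|_\infty\le C(2^j\eta)^d,\qquad\|S_jQ_t\|_1\le C.$$
Interpolation gives the $L^2$ bound, and $\|S_jg_t\|_\infty\le C$. $\square$

**Lemma 3 (Realization of a solution).** *There is a constant $M_0$ with the following property. Let $\eta=n^{-1/d}$, and let $u\in\mathcal X_{1/2}$ be a solution with $|u|_{1/2}\le\frac12\eta^{1/2}$. Then there are $n$ trajectories whose empirical probability measure $Q$ makes $m+u-Q$ an $(\eta,M_0)$-residual.*

*Proof.* Let $j_0$ be the largest integer with $2^{j_0}\eta\le1$. The densities $g_t=1+S_{j_0}u_t$ lie between $1/2$ and $3/2$. By (2),
$$(I-S_{j_0})u_t=\operatorname{div}W_t,\qquad W_t=\sum_{j>j_0}\nabla\Delta^{-1}D_ju_t,\qquad\|W_t\|_\infty\le C\eta^{1/2}\sum_{j>j_0}2^{-j/2}\le C\eta.$$
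Since $u$ is a solution and $F_t$ preserves $m$,
$$g_{t+1}-(F_t)_*g_t=\operatorname{div}\bigl((F_t)_*W_t-W_{t+1}\bigr).$$
Lemma 2 therefore applies with a fixed $\kappa$.

We have $m+u-Q=(g-Q)+(I-S_{j_0})u$. The last term is annihilated by $S_j$ for $j<j_0$. For $j\ge j_0$ we have $2^j\eta>1/2$, and its image under $S_j$ is bounded by $C(2^j\eta)^{1/2}$. So this term is also an $(\eta,C)$-residual. $\square$

#### 4.1.3. Splitting the error

**Lemma 4 (Splitting).** *Let $v$ be both a solution and an $(\eta,M)$-residual. For every $L\ge1$ there are solutions $u,w$ of zero mean with $v=u+w$ and*
$$|u|_{1/2}\le CM(\eta/L)^{1/2},\qquad\sup_t\|w_t\|_{-s}\le C_LM\eta^s.$$
*The first constant does not depend on $L$.*

*Proof.* Let $j_0$ be the largest integer, possibly negative, with $2^{j_0}\eta\le1/L$. Since $\sigma>d$, Definition 2 gives
$$|S_{j_0}v|_{1/2}\le CM2^{j_0/2}\eta\le CM(\eta/L)^{1/2},\qquad|(I-S_{j_0})v|_\sigma\le C_LM\eta^\sigma.$$
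Set $u=\Pi S_{j_0}v$ and $w=\Pi(I-S_{j_0})v$. Their sum is $\Pi v=v$, and Proposition 1 gives the bound on $u$.

For $2^j\eta\le1$, the bound on $|w|_\sigma$ gives $\|S_jw_t\|_2\le C_LM(2^j\eta)^\sigma$. For $2^j\eta>1$, the identity $w=v-u$ gives $\|S_jw_t\|_2\le CM(2^j\eta)^{d/2}$. Insert these estimates in (2) and use $d/2<s<\sigma$. $\square$

#### 4.1.4. Proof of Theorem 3

We may assume $\kappa N\ge4$, since smaller $N$ are absorbed in the constant. Choose $R$ with $2^R\le\kappa N/2<2^{R+1}$, and fix $\zeta\in(0,1]$. The ensemble will consist of groups $r=0,\dots,R$ of sizes $n_r$ and total weights $a_r$, where
$$n_r=2^{R-r},\qquad a_r=\zeta^r\,n_r/N\qquad(1\le r\le R),$$
$$n_0=N-\sum_{r\ge1}n_r,\qquad a_0=1-\sum_{r\ge1}a_r.$$
Put $\eta_r=n_r^{-1/d}$. Then $1-a_0\le\kappa/2$ and $\eta_r\le\eta_{r+1}$. The ratios $a_r/a_{r+1}$ are bounded in terms of $\kappa$ and $\zeta$.

The solution $g=(\mu-(1-a_0)m)/a_0$ consists of probability densities between $\kappa/2$ and $2/\kappa$. Lemma 2, with $Y_t=0$, gives $n_0$ trajectories whose empirical measure $Q^0$ makes $v^0=g-Q^0$ an $(\eta_0,M)$-residual. We take $M\ge M_0$.

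Suppose that the solution $v^r$ is an $(\eta_r,M)$-residual, with $r<R$. Split it as $v^r=u^r+w^r$ by Lemma 4. A single choice of $L$, independent of $r$ and $N$, ensures that
$$\Bigl|\frac{a_r}{a_{r+1}}u^r\Bigr|_{1/2}\le\tfrac12\eta_{r+1}^{1/2}.$$
Lemma 3 then gives $n_{r+1}$ trajectories, with empirical measure $Q^{r+1}$, such that the solution
$$v^{r+1}=m+\frac{a_r}{a_{r+1}}u^r-Q^{r+1}$$
is an $(\eta_{r+1},M)$-residual. This continues the induction.

Multiply the definition of each $v^r$ by $a_r$ and sum. The terms $u^r$ cancel, leaving
$$\mu-\sum_{r=0}^Ra_rQ^r=\sum_{r=0}^{R-1}a_rw^r+a_Rv^R.$$
Since $\eta_R=1$, (2) gives $\sup_t\|v^R_t\|_{-s}\le C$. Therefore
$$\sup_t\mathcal E_t\le C\sum_{r=0}^Ra_r\eta_r^s\le CN^{-s/d}\sum_{r=0}^R\bigl(\zeta\,2^{s/d-1}\bigr)^r.$$

The choice $\zeta=2^{-s/d}$ proves the first assertion. The choice $\zeta=1$ gives every member the weight $1/N$. The last sum is then bounded if $s<d$, and is $O(N^{s/d-1})$ if $s>d$. $\square$

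### 4.2. Proof for dissipative dynamics

Here we close the trajectories into loops and match finitely many moments. Volume contraction keeps the total number of moments within a constant factor of the number needed at one time.

Fix a small $\delta>0$ and put $\tau=\delta^{s/\alpha}\le\delta$. Choose an integer $p\le C\log(1/\delta)$ with $\gamma^{p/2}\le\tau^{2d+4}$. By (3),
$$|\mu_t(f)-\nu(f)|\le C\tau\|f\|_{C^1}\qquad(t\ge p).\tag{7}$$

**Lemma 5 (Closing the forecast).** *There is a probability measure $\pi_0$, carried by the points $x\in K$ with $\operatorname{dist}(\Phi^px,\Phi^{2p}x)\le\tau$, such that $\pi_t=\Phi^t_*\pi_0$ satisfies*
$$|\pi_t(f)-\mu_t(f)|\le C\tau\|f\|_{C^1}\qquad(0\le t\le2p).\tag{8}$$

*Proof.* Take a smooth partition of unity $(\chi_a)$ with $O(\tau^{-d})$ elements, supports of diameter at most $\tau$, and $\|\chi_a\|_{C^1}\le C/\tau$. Keep only the indices with $\nu(\chi_a)\ge\tau^{d+1}$, and let $\chi$ be the sum of the retained functions. Then $\nu(1-\chi)\le C\tau$, and (3) gives $\mu_p(1-\chi)\le C\tau$. Define
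$$W=\sum_a\frac{(\chi_a\circ\Phi^p)(\chi_a\circ\Phi^{2p})}{\nu(\chi_a)}.$$

Let $\|f\|_{C^1}\le1$. We apply (3) to each term of $\mu_0(W\,f\circ\Phi^t)$, across a time gap of at least $p/2$. The total error is at most $C\tau^{-2d-3}\gamma^{p/2}\le C\tau$.

For $t\le3p/2$, we separate the factor at time $2p$ and obtain
$$\mu_0(W\,f\circ\Phi^t)=\mu_0\bigl((\chi\circ\Phi^p)(f\circ\Phi^t)\bigr)+O(\tau)=\mu_t(f)+O(\tau).$$
For $3p/2<t\le2p$, we separate the factor at time $p$. Since $\mu_p(\chi_a)/\nu(\chi_a)=1+O(\tau)$, we obtain
$$\mu_0(W\,f\circ\Phi^t)=\nu\bigl((f\circ\Phi^t)(\chi\circ\Phi^{2p})\bigr)+O(\tau)=\nu(f)+O(\tau).$$
By (7), this is again $\mu_t(f)+O(\tau)$. Taking $f=1$ gives $\mu_0(W)=1+O(\tau)$, so $\pi_0=W\mu_0/\mu_0(W)$ has the required properties. $\square$

Let $V_t$ be the space given by Lemma 1 for $\pi_t$ and $\delta$.

**Lemma 6 (Number of moments).** *We have $\sum_{t<2p}\dim V_t\le C\delta^{-d}$.*

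*Proof.* Put $n=\min(t,\lfloor c_0\log(1/\delta)\rfloor)$ and $G_n=\sum_{j=1}^nJ\circ\Phi^{-j}$. For $c_0$ small, $\|G_n\|_{C^1}\le C\delta^{-1/2}$.

By (4) and Markov's inequality, there is $b>0$ with $\mu_t\{G_n>-bn\}\le Ce^{-cn}$. Let $E=\{G_n\le1-bn\}$. Applying (8) to a smooth cutoff of $G_n$ gives
$$\pi_t(\Omega\setminus E)\le Ce^{-cn}+C\sqrt\delta.$$

The $\sqrt\delta$-neighbourhood of $E$ lies in $\{G_n\le C-bn\}$. Its volume is at most $Ce^{-bn}$, because
$$\int e^{-G_n}dm=\int|\det D\Phi^{-n}|\,dm=1.$$
Lemma 1 now gives $\dim V_t\le C(e^{-ct}+\delta^c)\delta^{-d}$. Sum over $t$ and use $p\le C\log(1/\delta)$. $\square$

*Proof of Theorem 1 in the dissipative case.* Tchakaloff's theorem [19] states that the means of $l$ integrable functions under a probability measure are reproduced by a probability measure with at most $l+1$ atoms. The atoms can be chosen in any set of full measure.

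Apply it to $\pi_0$ and the functions $g\circ\Phi^t$, with $g\in V_t$ and $t<2p$. By Lemma 6 we obtain $Q=\sum_i\beta_i\delta_{y_i}$ with at most $C\delta^{-d}$ atoms. Each atom satisfies $\operatorname{dist}(\Phi^py_i,\Phi^{2p}y_i)\le\tau$, and Lemma 1 gives
$$\|\Phi^t_*Q-\pi_t\|_{-s}\le C\delta^s\qquad(t<2p).$$

For $t<2p$, put $\bar t=t$. For $t\ge2p$, let $\bar t\in[p,2p)$ be congruent to $t$ modulo $p$. The sequence $(\Phi^{\bar t}y_i)_{t\ge0}$ has jumps at most $\tau$. By (P1), the trajectory of some point $x_i$ stays within $C\tau$ of it.

Since $\mathcal H\subset C^\alpha$, moving the atoms by $C\tau$ changes the measure by at most $C\tau^\alpha$ in $\|\cdot\|_{-s}$. Mollification at scale $\tau$ likewise turns (7) and (8) into $\|\pi_{\bar t}-\mu_t\|_{-s}\le C\tau^\alpha$. The ensemble $(x_i,\beta_i)$ therefore satisfies
$$\mathcal E_t\le C\tau^\alpha+C\delta^s\le C\delta^s\qquad(t\ge0).$$
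Take $\delta$ equal to a large constant times $N^{-1/d}$, and add members of weight zero if necessary. Bounded $N$ are absorbed in the constant. $\square$

### 4.3. Proof of the superposition principle

Choose a smooth $\chi\ge0$, compactly supported in $\mathcal B$ and equal to one on $K$. In the conservative case take $\chi=1$. Put $M_j=\|e_j\|_{C^1}$. By (1) and Weyl's law, $M_j\le Cj^{1/2+1/d}$. Write
$$\chi e_j=M_j\,\chi\,(2+e_j/M_j)-2M_j\,\chi.$$
After normalization, both terms are densities to which Theorem 1 applies, with a constant independent of $j$.

Let $n_j=\lfloor N/(4j^2)\rfloor$. We obtain a signed measure $Q^j$ with at most $2n_j$ atoms such that
$$\sup_{t\ge0}\|\Phi^t_*(Q^j-\chi e_j\,m)\|_{-s}\le CM_j(j^2/N)^{s/d}.$$
When $n_j=0$, this holds with $Q^j=0$. The total number of atoms is less than $N$.

To an atom $x_i$ of $Q^j$ with weight $w_i$, attach the function $b_i=w_ie_j$. Since $\rho=\sum_j\langle\rho,e_j\rangle\chi e_j$, the error in Theorem 2 is at most
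$$CN^{-s/d}\|f\|_{\mathcal H}\sum_j|\langle\rho,e_j\rangle|\,j^{1/2+(2s+1)/d}.$$
By the Cauchy–Schwarz inequality and Weyl's law, the sum is at most $C\|\rho\|_{H^{s'}}$ when $s'>2s+d+1$. $\square$

### 4.4. Practical considerations

**Remark 1 (Vanishing densities and Gaussian kernels).** Section 4.2 uses dissipation only in Lemma 6. In the conservative case it still gives nonnegative weights with error $O((\log N/N)^{s/d})$ for every $C^1$ density, including those that vanish somewhere.

The same argument applies to the heat kernel $\sum_je^{-\lambda_j}e_j(x)e_j(y)$, the analogue on $\Omega$ of the Gaussian kernel used in [1]. For accuracy $\varepsilon$, take $\tau=\varepsilon$ and let $V_t$ be spanned by the $e_j$ with $\lambda_j\le C\log(1/\varepsilon)$. This uses $O(\log^{1+d/2}(1/\varepsilon))$ members. The error is thus $O(\exp(-cN^{2/(d+2)}))$ for all time.

**Remark 2 (Precision).** These are existence theorems, and the members depend on the dynamics. Rounding them to $O(T+\log N)$ digits preserves the bounds of Theorems 1 and 3 up to time $T$. We make no claim about the cost of computing them.

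## 5. Application to ensemble methods

We now compare the preceding ensembles with other choices. Write
$$\overline{\mathcal E}=\liminf_{T\to\infty}\Bigl(\frac1T\sum_{t<T}\mathcal E_t^2\Bigr)^{1/2}.$$

**Theorem 4 (Lower bounds).** *Let $\rho$ be a $C^1$ probability density, supported in $K$ in parts (i) and (ii). The following bounds hold for all real weights.*

1. *Every ensemble satisfies $\mathcal E_0\ge cN^{-s/d}$.*
2. *For Lebesgue-almost every $(x_1,\dots,x_N)\in\mathcal B^N$, we have $\overline{\mathcal E}\ge cN^{-1/2}$ and $\limsup_{t\to\infty}\mathcal E_t\ge c$.*
3. *There is a smooth, volume-preserving, mixing diffeomorphism of a closed three-dimensional manifold, with zero entropy, for which every ensemble satisfies $\overline{\mathcal E}\ge cN^{-1/2}$.*

*Proof.* Part (i) is classical. A region where $\rho\ge c$ contains $2N$ disjoint balls of radius $cN^{-1/d}$, and at least $N$ of them contain no member. A sum of bumps of height one on those balls has $\mu_0$-integral at least $c$ and $\mathcal H$-norm at most $CN^{s/d}$.

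For (ii), the set $\Lambda^N$ is a mixing hyperbolic attractor of the product map, with SRB measure $\nu^{\otimes N}$. Almost every ensemble equidistributes towards this measure, and $\|\mu_t-\nu\|_{-s}\to0$. Hence
$$\overline{\mathcal E}^{\,2}=\Bigl(1-\sum_i\beta_i\Bigr)^2\|\nu\|_{-s}^2+\sum_i\beta_i^2\int\|\delta_x-\nu\|_{-s}^2\,d\nu(x)\ge\frac cN.$$
The product trajectory also accumulates at $(y,\dots,y)$ for any fixed $y\in\Lambda$. Thus $\limsup_t\mathcal E_t\ge\min_{b\in\mathbb R}\|b\,\delta_y-\nu\|_{-s}>0$.

Part (iii) is proved in Appendix B. $\square$

Part (i) shows that the order $N^{-s/d}$ in Theorems 1–3 is optimal. Part (ii) covers every ensemble drawn from a joint density, so kernel regression weights cannot compensate for randomly placed members. Part (iii) shows that decay of correlations alone does not produce good ensembles. Our constructions also use sensitivity to initial conditions, through shadowing, to prescribe where the members will be at later times.

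**Remark 3 (Individual trajectories).** The averaging in Theorem 2 cannot be removed. In the conservative case, $f\circ\Phi^t$ tends weakly to $m(f)$. Its $L^2$ distance from any fixed space $\operatorname{span}(b_1,\dots,b_N)$ is therefore asymptotically at least the standard deviation of $f$.

## 6. Concluding remarks

For uniformly hyperbolic chaos, constant-in-time weights impose no horizon on probabilistic forecasts and no loss in the Sobolev order of accuracy. What matters is the placement of the members: almost every placement fails, whereas suitable ones are optimal for all time.

The proofs concern discrete time and uniformly hyperbolic dynamics, so they do not cover the quasi-geostrophic model of [1]. Flows and nonuniformly hyperbolic attractors are the natural next cases. We also do not know whether equal weights attain the optimal order when $s\ge d$, or in the dissipative case.

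## Appendix A. Proof of Lemma 1

Partition $\Omega$ into finitely many Borel pieces, each contained in a coordinate cube. It suffices to treat one piece, identified with a subset of $[0,1)^d$. We may assume that $\delta$ is a small power of two. Put $b=s-d/2>0$.

Call a dyadic cube $B$ of side $2^i\delta$ *heavy* if $\pi(B)>\delta^d2^{-ib}$. Starting from the unit cube, subdivide every heavy cube. Counting by volume and by mass, the number $h_i$ of heavy cubes of side $2^i\delta$ satisfies
$$h_i\le\delta^{-d}\min(2^{-id},2^{ib}).\tag{A.1}$$
The procedure therefore stops, with at most $1+2^d\sum_ih_i\le C\delta^{-d}$ terminal cubes. Let $V$ consist of the functions on the piece that are polynomials of degree less than $s$ on each terminal cube.

On a cube $B$ of side $\ell$, a function $f\in H^s$ is uniformly within $C\ell^b|f|_{H^s(B)}$ of such a polynomial [3]. The squares of these local seminorms sum to at most $C\|f\|_{\mathcal H}^2$. A positive measure $Q$ that agrees with $\pi$ on $V$ gives each terminal cube the same mass as $\pi$. Since terminal cubes satisfy $\pi(B)\ell^b\le\delta^{d+b}$,
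$$|(Q-\pi)(f)|\le C\delta^{d+b}\sum_B|f|_{H^s(B)}\le C\delta^{d+b-d/2}\|f\|_{\mathcal H}=C\delta^s\|f\|_{\mathcal H}.$$

For the second assertion we may assume $\theta+\delta<1$. If $2^i\le\delta^{-1/4}$, a cube of side $2^i\delta$ that meets $E$ lies in its $\sqrt\delta$-neighbourhood. Count those cubes by volume and the other heavy cubes by mass. This gives
$$h_i\le C\theta\,\delta^{-d}(2^{-id}+2^{ib}).\tag{A.2}$$
Use (A.2) for $|i|\le c_1\log_2(1/(\theta+\delta))$, where $c_1=1/(2\max(d,b))\le1/4$. Use (A.1) for the other $i$. The sum is at most $C(\theta+\delta)^c\delta^{-d}$. $\square$

## Appendix B. Proof of Theorem 4(iii)

Let $\Gamma$ be a maximal, nonarithmetic, cocompact lattice in $\mathrm{PSL}_2(\mathbb R)$. Let $\Omega=\Gamma\backslash\mathrm{PSL}_2(\mathbb R)$, with Haar measure $m$ and horocycle flow $(h_a)$. The map $\Phi=h_1$ is smooth and mixing, and has zero entropy.

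We use two theorems of Ratner. For such a lattice, every ergodic self-joining of the flow is either $m\otimes m$ or the image of $m$ on the graph of some $h_a$ [20]. Moreover, every orbit of $(h_a\times h_a)$ equidistributes towards an ergodic invariant measure whose support is the orbit closure [21]. This measure is a joining because the horocycle flow is uniquely ergodic.

Both kinds of joining are ergodic for the time-one map. Any limit of the averages over integer times has this joining as its average under the flow over $[0,1]$. By extremality, that limit equals the joining.

Group the members into classes $I$ lying on a common horocycle orbit, and write $x_i=h_{a_i}y_I$ for $i\in I$. Pairs from different classes equidistribute towards $m\otimes m$. Since $\mu_t\to m$,
$$\overline{\mathcal E}^{\,2}=\Bigl(1-\sum_i\beta_i\Bigr)^2+\sum_I\int\Bigl\|\sum_{i\in I}\beta_i(\delta_{h_{a_i}y}-m)\Bigr\|_{-s}^2dm(y).\tag{B.1}$$

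Put $g_I(\xi)=\sum_{i\in I}\beta_ie^{\mathrm ia_i\xi}$. For a smooth nonzero $f$ of zero mean, the integral indexed by $I$ is at least
$$\|f\|_{\mathcal H}^{-2}\int|g_I|^2\,d\sigma_f,$$
where $\sigma_f$ is the spectral measure of $f$ for the flow.

Take for $f$ a Laplace eigenfunction of the underlying hyperbolic orbifold, with eigenvalue $1/4+\omega^2$ and $\omega>0$. In the line model of the principal series, the horocycle flow acts by translations and $f$ is a multiple of $(1+x^2)^{-1/2-\mathrm i\omega}$. Its spectral density is therefore a multiple of $K_{\mathrm i\omega}(|\xi|)^2$. The Bessel function satisfies
$$K_{\mathrm i\omega}(\xi)=A\sin(\omega\log\xi+\varphi)+o(1)\qquad(\xi\downarrow0),\qquad A\ne0.$$

Composing $f$ with the geodesic flow dilates $\xi$. The dilation by $e^{\pi/(2\omega)}$ turns the sine into a cosine. The spectral densities of the two resulting observables thus have a sum bounded below on some interval $[-\xi_0,\xi_0]$. So each integral in (B.1) is at least $c\int_{-\xi_0}^{\xi_0}|g_I|^2$.

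We conclude with a known inequality for exponential sums (compare [22]), whose proof is short. The space spanned by the functions $e^{\mathrm ia_i\xi}$, $i\in I$, has dimension at most $|I|$. The diagonal of its reproducing kernel in $L^2(0,\xi_0)$ has integral at most $|I|$, so it is at most $|I|/\xi_0$ at some point. The space is translation invariant, and moving that point to zero gives
$$|g_I(0)|^2\le\frac{|I|}{\xi_0}\int_{-\xi_0}^{\xi_0}|g_I|^2.$$

By the Cauchy–Schwarz inequality, $\sum_I|g_I(0)|^2/|I|\ge(\sum_i\beta_i)^2/N$. Inserting this in (B.1) gives $\overline{\mathcal E}^{\,2}\ge c/N$. $\square$

## References

[1] B. Dufée, B. Hug, É. Mémin, G. Tissot, Ensemble forecasts in reproducing kernel Hilbert space family, arXiv:2207.14653.

[2] C. E. Leith, Theoretical skill of Monte Carlo forecasts, Mon. Wea. Rev. 102 (1974) 409–418.

[3] M. Sh. Birman, M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. 73 (1967) 331–355.

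[4] L. Brandolini, C. Choirat, L. Colzani, G. Gigante, R. Seri, G. Travaglini, Quadrature rules and distribution of points on manifolds, Ann. Sc. Norm. Super. Pisa Cl. Sci. 13 (2014) 889–923.

[5] C. Litterer, T. Lyons, High order recombination and an application to cubature on Wiener space, Ann. Appl. Probab. 22 (2012) 1301–1327.

[6] S. Hayakawa, H. Oberhauser, T. Lyons, Positively weighted kernel quadrature via subsampling, in: Advances in Neural Information Processing Systems, 2022.

[7] R. Artuso, E. Aurell, P. Cvitanović, Recycling of strange sets: I. Cycle expansions, Nonlinearity 3 (1990) 325–359.

[8] P. D. Lax, Approximation of measure preserving transformations, Comm. Pure Appl. Math. 24 (1971) 133–135.

[9] V. Baladi, M. Tsujii, Anisotropic Hölder and Sobolev spaces for hyperbolic diffeomorphisms, Ann. Inst. Fourier 57 (2007) 127–154.

[10] F. Faure, N. Roy, J. Sjöstrand, Semi-classical approach for Anosov diffeomorphisms and Ruelle resonances, Open Math. J. 1 (2008) 35–81.

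[11] N. C. Bernardes Jr., P. R. Cirilo, U. B. Darji, A. Messaoudi, E. R. Pujals, Expansivity and shadowing in linear dynamics, J. Math. Anal. Appl. 461 (2018) 796–816.

[12] M. Zworski, Semiclassical Analysis, American Mathematical Society, 2012.

[13] M. E. Taylor, Partial Differential Equations III, Springer, 1996.

[14] S. Yu. Pilyugin, Shadowing in Dynamical Systems, Lecture Notes in Mathematics 1706, Springer, 1999.

[15] R. Bowen, Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms, Lecture Notes in Mathematics 470, Springer, 1975.

[16] D. Ruelle, Positivity of entropy production in nonequilibrium statistical mechanics, J. Stat. Phys. 85 (1996) 1–23.

[17] R. de la Llave, J. M. Marco, R. Moriyón, Canonical perturbation theory of Anosov systems and regularity results for the Livšic cohomology equation, Ann. of Math. 123 (1986) 537–611.

[18] S. Gouëzel, C. Liverani, Compact locally maximal hyperbolic sets for smooth maps: fine statistical properties, J. Differential Geom. 79 (2008) 433–477.

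[19] C. Bayer, J. Teichmann, The proof of Tchakaloff's theorem, Proc. Amer. Math. Soc. 134 (2006) 3035–3040.

[20] M. Ratner, Horocycle flows, joinings and rigidity of products, Ann. of Math. 118 (1983) 277–313.

[21] M. Ratner, Raghunathan's topological conjecture and distributions of unipotent flows, Duke Math. J. 63 (1991) 235–280.

[22] P. Borwein, T. Erdélyi, Pointwise Remez- and Nikolskii-type inequalities for exponential sums, Math. Ann. 316 (2000) 39–60.
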